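\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bfl}{\hat\beta_{\infty}}
\newcommand{\bbp}{\hat\beta_{\mathrm{BP}}}
\newcommand{\oo}{\mathfrak o(1)}

\title{Does $\ell_2$-Boosting Overfit Less Than Basis Pursuit?\\
Exact Risk Asymptotics of the Boosting Interpolant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $n$ samples, $p\gg n$ isotropic Gaussian features and noise variance $\sigma^2$, Su, Li and Liu state that continuous-time $\ell_2$-Boosting, run until it interpolates pure noise, has excess risk $\Theta(\sigma^2/\log(p/n))$. Their argument replaces the endpoint of the flow by Basis Pursuit, whose risk is known to be $(1+o(1))\sigma^2/\log(p/n)$ in a wide range of dimensions. We analyze the flow itself. Whenever $n\to\infty$ and $p/n\to\infty$, its expected excess risk is $(c_*+o(1))\sigma^2/\log(p/n)$, where the universal constant $c_*$ is given by a scalar recursion and satisfies $1/3<c_*<1$. Boosting therefore does not converge to Basis Pursuit, and it generalizes better by a constant factor. For signals of bounded energy with $o(n/\log p)$ nonzero entries, we prove that to first order the risk is this variance term plus a soft-thresholding bias. The improvement comes from an order-preserving structure in the mean-field dynamics, which makes each boosting coefficient an average of thresholding rules.
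\end{abstract}

\section{Introduction}

A predictor that fits noisy labels exactly can still have small test error. For the minimum $\ell_2$-norm interpolant, this \emph{benign overfitting} is governed by the spectrum of the features \cite{BLLT,HMRT}. Boosting builds its fit one coordinate at a time, so it is usually compared with the minimum $\ell_1$-norm interpolant, known as Basis Pursuit.

Su, Li and Liu \cite{SLL} ask when the continuous-time $\ell_2$-Boosting flow overfits benignly. Their main result \cite[Theorem 4.1]{SLL} gives the expected excess risk $\Theta(\sigma^2/\log(p/n))$ for isotropic Gaussian features and pure noise. They leave the exact signal--noise decomposition open. Their calculation is for Basis Pursuit, which they identify with the endpoint of the flow. For Basis Pursuit, Wang, Donhauser and Yang \cite{WDY} had already shown that the leading constant is $1$, and Kur and Pathak \cite{KP} have since obtained the next term.

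The identification fails in general. Hastie, Taylor, Tibshirani and Walther \cite{HTTW} showed that the flow follows a monotone variant of the Lasso path. They noted that for $p>n$ it ends at an interpolant of its own, which they were unable to characterize. The results above therefore do not determine the risk of boosting. A direct analysis faces three obstacles.
\begin{itemize}
\item \textbf{Path dependence.} The endpoint is not given by a convex program, so the Convex Gaussian Minimax Theorem (CGMT) does not apply to it.
\item \textbf{Non-proportional, non-smooth dynamics.} Standard mean-field theorems treat Lipschitz dynamics with $p/n$ fixed. Here $p/n\to\infty$ and the velocity is discontinuous.
\item \textbf{Coefficients versus residuals.} Convexity makes the residual stable under perturbations. The risk depends on the coefficients, and the design has a kernel of dimension $p-n$.
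\end{itemize}
This leaves the question: \textbf{\textit{what is the risk of the interpolant that boosting actually computes, and how does it compare with Basis Pursuit?}}

Our contributions are the following.
\begin{itemize}
\item \textbf{Exact variance of the flow.} Under exactly the hypotheses of \cite[Theorem 4.1]{SLL}, the expected excess risk of the endpoint is $(c_*+o(1))\sigma^2/\log(p/n)$ for a universal constant $c_*$. The ratio $p/n$ may diverge at any speed (Theorem~\ref{thm:main}).
\item \textbf{Strict improvement over Basis Pursuit.} We prove $1/3<c_*<1$. Hence the two interpolants differ at leading order, and boosting has the smaller risk (Corollary~\ref{cor:bp}).
\item \textbf{Signal--noise decomposition.} For signals of bounded energy and sparsity $o(n/\log p)$, we determine the risk of the flow up to a factor $1+o_P(1)$ (Theorem~\ref{thm:signal}).
\end{itemize}

\section{Related Work}

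\subsection{Risk of Minimum $\ell_1$-Norm Interpolation}
Koehler et al.\ \cite{KZSS} bound the risk of minimum-norm interpolants through Gaussian widths. Li and Wei \cite{LW} compute the risk of Basis Pursuit for fixed $p/n$. The closest results to ours are \cite{WDY,KP}, which treat $p/n\to\infty$ with $p$ between $n\operatorname{polylog}(n)$ and a stretched exponential in $n$. The first uses the CGMT and the second uses the facets of the Gaussian polytope. All of these arguments rest on the variational definition of the estimator.

\subsection{Forward Stagewise Regression}
The flow is the infinitesimal forward stagewise algorithm of Efron et al.\ \cite{EHJT}. It agrees with the Lasso under a monotonicity condition, and otherwise tends to have smoother coefficient paths \cite{HTTW}. Our comparison with Basis Pursuit gives a rigorous instance of the extra regularization described in \cite{HTTW}. Classical consistency results for high-dimensional boosting, such as \cite{Buh}, rely on early stopping.

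\subsection{Mean-Field Analysis of High-Dimensional Dynamics}
Our recursion is a dynamical mean-field equation of the type derived in \cite{ABUZ} and proved for smooth proportional problems in \cite{CCM}. Related dynamics among exponentially distributed constraints arise in the physics of the random Lorentz gas \cite{MZ,Fol}. We derive the recursion by Bolthausen's conditioning technique \cite{Bol,BM11}, in a form close to \cite{Lu}. Passing from residuals to coefficients by counting nearly active features is an idea from Bayati and Montanari's analysis of the Lasso \cite{BM12}. To our knowledge, the way we bound this count along the flow is new, as is the use of order preservation to compare risks.

\section{Preliminaries and Mathematical Setup}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $|w|$ for the entrywise absolute value, and $t_\pm=\max(\pm t,0)$. For a matrix $M$, $M_A$ consists of the columns indexed by $A$, and $\sigma_{\min}(M)$ is the least singular value. Soft thresholding is $\mathcal S(t;\lambda)=\operatorname{sign}(t)(|t|-\lambda)_+$, and $\varphi$ is the standard normal density. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. It holds \emph{with overwhelming probability} if it fails with probability $O(n^{-m})$ for every $m$. Constants $c,C$ may change between lines and never depend on $n$ or $p$.

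\subsection{Data Generation Model}
\begin{assumption}\label{ass}
The response is $Y=\Phi\beta^*+\epsilon$. The design $\Phi\in\R^{n\times p}$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of it, with $\sigma>0$. The signal $\beta^*$ is deterministic with support $J$, and
\[
n\to\infty,\qquad p/n\to\infty,\qquad |J|\log p=o(n),\qquad \|\beta^*\|=O(\sigma).
\]
\end{assumption}
For pure noise the last two conditions are vacuous. The excess risk is $\mathcal E(\beta)=\|\beta-\beta^*\|^2$.

\subsection{Boosting Dynamics and the Interpolation Limit}
\begin{definition}[$\ell_2$-Boosting flow \cite{HTTW,SLL}]
With residual $r(t)=Y-\Phi\beta(t)$, the flow is
\[
\dot\beta(t)\in\arg\max_{\|w\|_1\le1}\ip{\Phi^\top r(t)}{w},\qquad\beta(0)=0.
\]
It stops when $r=0$. Its endpoint is the \emph{boosting interpolant} $\bfl$.
\end{definition}
We reserve $\bbp$ for the minimizer of $\|\beta\|_1$ subject to $\Phi\beta=Y$.

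Put $N(r)=\|\Phi^\top r\|_\infty$, so that $\dot r\in-\partial N(r)$. We use the following facts about convex gradient flows \cite[Chapter III]{Bre}. The solution is unique. Its right derivative exists at every time, lies in $-\partial N(r)$ and has nonincreasing norm. Moreover $\frac{d}{dt}N(r)=-\|\dot r\|^2$. Time derivatives below are right derivatives.

Since $\frac d{dt}\|r\|=-N(r)/\|r\|$, the residual reaches zero in finite time. Almost surely the columns attaining $N(r)$ are linearly independent for every $r\ne0$. Thus $\dot r$ determines $\dot\beta$, and $\bfl$ is well defined.

Let $r_\lambda$ be the residual at the first time when $N(r)\le\sqrt n\lambda$. We call $\lambda$ the \emph{level}. The derivative $dr_\lambda/d\lambda$ is an outer normal to the convex set $\{N\le\sqrt n\lambda\}$, as in Moreau's sweeping process \cite{Mor}. By monotonicity of normal cones,
\begin{equation}\label{eq:nonexp}
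Y\mapsto r_\lambda\quad\text{is $1$-Lipschitz for fixed $\Phi$ and $\lambda$.}
\end{equation}

\section{Exact Variance under Isotropic Designs}

\subsection{The Scalar Recursion}
On the relevant scale, the largest correlations between the features and the noise have intensity $ne^{-a}\,da$. The next recursion follows one feature with initial correlation $a$ until the residual norm has shrunk by the factor $e^{-S}$.

\begin{definition}\label{def:rec}
Fix $S\ge1$ and a small $\tau>0$. Put $h=\tau^2$, $q=1/(1+h)$ and $K=\lceil S/h\rceil$. Let $\mu[\cdot]$ denote integration over $(a,\gamma)\in\R\times\R^{K+1}$ against $e^{-a}da\otimes\mathcal N(0,I_{K+1})$. Define functions of variables $X_0,\dots,X_K$ by $U_0=0$ and
\begin{equation}\label{eq:rec}
W_k=\frac{(X_k-U_k)_+}{\tau},\qquad
U_{k+1}=(1+h)U_k-h\sum_{l\le k}R_{kl}U_l+hW_k .
\end{equation}
They are evaluated at $X_k=a+\ip{\gamma}{v_k}-F_k$. With $\partial_l=\partial/\partial X_l$, the parameters $v_k\in\R^{K+1}$, $F_k\in\R$ and $R_{kl}$ are chosen successively so that
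\[
\ip{v_k}{v_l}=\mu[U_kU_l],\qquad\mu[W_k]=1,\qquad R_{kl}=\mu[\partial_lW_k]\qquad(l\le k).
\]
Finally, $B_k=\sum_{l<k}hq^{l+1}W_l$.
\end{definition}
Lemma~\ref{lem:order} shows that the recursion is well defined. It involves none of $n$, $p$, $\sigma$.

\subsection{The Sharp Constant}
\begin{theorem}[Exact variance under pure noise]\label{thm:main}
The limit $c_*=\frac12\lim_{S\to\infty}\lim_{\tau\to0}\mu[B_K^2]$ exists, and
\[
\tfrac13<c_*<1 .
\]
Under Assumption~\ref{ass} with $\beta^*=0$, we have $\sigma^{-2}\log(p/n)\,\mathcal E(\bfl)\to c_*$ in $L^1$. In particular,
\[
\E\,\mathcal E(\bfl)=(c_*+o(1))\,\frac{\sigma^2}{\log(p/n)} .
\]
\end{theorem}

\paragraph{Proof difficulties, sketch, and techniques.}
We measure time by the logarithm of the residual norm. The direction of the residual then moves on the scale $1/\kappa$, where $\kappa^2\sim2\log(p/n)$. We compare the flow with a smoothed iteration whose mean-field limit is \eqref{eq:rec}. Three points need care.
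\begin{itemize}
\item \textbf{The end of the path.} A Lyapunov function shows that times after $S$ change the coefficients by only $O(e^{-S/2}\sigma/\kappa)$.
\item \textbf{Stability of the coefficients.} By Stein's identity, the residual still responds to the labels in a positive fraction of all directions. Nearly active features block such a response, so there are at most $(1-\delta)n$ of them. On sets of that size the design is stably injective.
\item \textbf{The bound on $c_*$.} Integration by parts in $a$ turns \eqref{eq:rec} into a convex combination, and $B=B_K$ into an average of the $U_l$. Hence $0\le\partial_aB\le1$ and
\[
\mu[B^2]=2\mu[B\,\partial_aB]\le2\mu[B]\le2 .
\]
Near equality would force $B$ to depend on one linear statistic and to vanish below a threshold. Features selected early in the path rule this out.
\end{itemize}
The complete proof is in Appendices~\ref{app:loc}--\ref{app:const}.

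\begin{corollary}[Boosting improves on Basis Pursuit]\label{cor:bp}
Let $\beta^*=0$, $\log p=o(n^{1/5})$ and $p\ge Cn\log^2n$ for a large universal $C$. Then
\[
\frac{\mathcal E(\bfl)}{\mathcal E(\bbp)}\xrightarrow{\ \PP\ }c_*<1,\qquad
\|\bfl-\bbp\|\ge\bigl(1-\sqrt{c_*}-o_P(1)\bigr)\|\bbp\| .
\]
\end{corollary}
\begin{proof}
In this range, \cite[Theorem 1]{WDY} gives $|\mathcal E(\bbp)-\sigma^2/\log(p/n)|\le C\sigma^2/\log^{3/2}(p/n)$ w.h.p. Combine this with Theorem~\ref{thm:main} and the triangle inequality.
\end{proof}

\begin{remark}[Relation to \cite{SLL}]
Theorem~\ref{thm:main} establishes for the flow the order of decay asserted in \cite{SLL}, and replaces it by an asymptotic equality. Corollary~\ref{cor:bp} shows that the identification $\bfl=\bbp$ used there fails w.h.p.\ in their model.
\end{remark}

\section{Risk Asymptotics under Sparse Signals}

\begin{theorem}[Signal--noise decomposition]\label{thm:signal}
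Under Assumption~\ref{ass},
\[
\mathcal E(\bfl)=(1+o_P(1))\left[\sum_{j=1}^p\min\Bigl\{(\beta_j^*)^2,\frac{2\sigma^2\log(p/n)}{n}\Bigr\}+\frac{c_*\,\sigma^2}{\log(p/n)}\right].
\]
\end{theorem}

\paragraph{Proof sketch and techniques.}
Until the level approaches $\sigma\kappa$, the flow tracks the flow restricted to $J$, which in turn tracks soft thresholding of $\beta^*$. From then on it behaves as under pure noise, and its displacement is essentially supported outside $J$. The two errors are therefore asymptotically orthogonal. The complete proof is in Appendices~\ref{app:loc}--\ref{app:conv}.

\begin{remark}[Which term dominates]
The risk is $o_P(\sigma^2)$ throughout Assumption~\ref{ass}. The variance dominates when $|J|=o(n/\log^2(p/n))$. When $|J|$ is of larger order than $n/\log^2(p/n)$ and all nonzero coefficients exceed the threshold, the risk is asymptotic to $2\sigma^2|J|\log(p/n)/n$.
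\end{remark}

\section{Conclusion and Discussion}

\subsection{Conclusion}
The $\ell_2$-Boosting flow overfits benignly at the rate $\sigma^2/\log(p/n)$, with a universal constant strictly below that of Basis Pursuit. Minimum $\ell_1$-norm interpolation thus predicts the order of the risk of boosting, but overstates its value.

\subsection{Discussion: Open Questions}
We have no closed form or numerical value for $c_*$, and our argument gives only a small lower bound on $1-c_*$. Theorem~\ref{thm:signal} is proved in probability, for bounded signal-to-noise ratio. We do not treat correlated or non-Gaussian features. We also do not know whether boosting beats Basis Pursuit for every fixed ratio $p/n>1$.

\appendix

\section{Localization of the Flow}\label{app:loc}

Throughout the appendices Assumption~\ref{ass} holds, and $\sigma=1$ by scaling. Put $p'=p-|J|$ and define $\kappa>0$ by $2p'\varphi(\kappa)=n\kappa$. Then $\kappa^2\sim2\log(p/n)$ and $|J|\kappa^2=o(n)$.

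Let $V$ be the span of $\epsilon$ and the columns of $\Phi_J$. For a unit vector $u_0\in V$ determined by $(\Phi_J,\epsilon)$, set
\[
a_j=\kappa\bigl(|\ip{\Phi_j}{u_0}|-\kappa\bigr).
\]
Given $(\Phi_J,\epsilon)$, the $a_j$ with $j\notin J$ are i.i.d.\ with density
\begin{equation}\label{eq:dens}
(n/p')\,e^{-a-a^2/(2\kappa^2)}\,\mathbf 1\{a\ge-\kappa^2\}.
\end{equation}
By Rosenthal's inequality, for each fixed $L\ge0$, with overwhelming probability
\begin{equation}\label{eq:sums}
\sum_{j\notin J}e^{-2(a_j)_-}\le3n,\qquad
\sum_{j\notin J}(a_j-L)_+^2\le3e^{-L}n,\qquad
\sum_{j\notin J}(a_j)_+^{12}\le Cn,
\end{equation}
and at least $n$ indices $j\notin J$ have $a_j\ge-1$.

\subsection{The Signal Phase}
\begin{lemma}\label{lem:entry}
One can choose such a $u_0$, a time $t_1$ and $\lambda_0=(1+o_P(1))\kappa$ with the following properties. W.h.p.\ $a_j\le0$ for all $j\in J$. Moreover, with $y=r(t_1)$,
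\[
\|y-\epsilon\|=o_P(\sqrt n),\qquad
\kappa\Bigl\|\frac{y}{\|y\|}-u_0\Bigr\|=o_P(1),\qquad
\kappa\bigl\|\beta(t_1)-\mathcal S(\beta^*;\lambda_0/\sqrt n)\bigr\|=o_P(1).
\]
\end{lemma}
\begin{proof}
If $J=\emptyset$, take $t_1=0$, $u_0=Y/\|Y\|$ and $\lambda_0=\kappa$. Otherwise $\log p=o(n)$. Put $\Psi=\Phi/\sqrt n$ and $m=|J|+\lceil n/\kappa^3\rceil$. Since $m\log(ep/m)=o(n)$, the usual union bound gives, w.h.p.,
\begin{equation}\label{eq:rip}
\tfrac12\|z\|^2\le\|\Psi z\|^2\le2\|z\|^2\qquad\text{for all $2m$-sparse }z .
\end{equation}
Index the flow by its level, and let primes denote $d/d\lambda$. Write $\theta=\sqrt n\beta$, $\theta^*=\sqrt n\beta^*$, $c=\Psi^\top r_\lambda$ and $A(\lambda)=\{j:|c_j|=\lambda\}$. The identity $\frac d{dt}N(r)=-\|\dot r\|^2$ becomes $\|\Psi\theta'\|^2=\|\theta'\|_1$. Hence
\begin{equation}\label{eq:speed}
\|\theta'\|\le2|A(\lambda)|^{1/2}\qquad\text{whenever }|A(\lambda)|\le m .
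\end{equation}
A superscript $o$ refers to the flow that uses only the columns in $J$, with $c^o=\Psi^\top r^o_\lambda\in\R^p$ and $A^o\subseteq J$. It also satisfies \eqref{eq:speed}.

For $\lambda\le2\kappa$, the vector $r^o_\lambda-\epsilon$ lies in the span of $\Phi_J$ and has norm $O_P(\kappa\sqrt{|J|})=o_P(\sqrt n)$. So the least solution $\lambda_0$ of $\sqrt n\lambda=\kappa\|r^o_\lambda\|$ is $(1+o_P(1))\kappa$. Take $u_0=r^o_{\lambda_0}/\|r^o_{\lambda_0}\|$. Then $a_j\le0$ on $J$. Let $t_1$ be the time that defines $r_{\lambda_0+1}$.

\emph{Step 1: the restricted flow.} On $J$, write $c^o=\theta^*-\theta^o+e$, where
\[
e=\Psi_J^\top\epsilon+(\Psi_J^\top\Psi_J-I)(\theta^*-\theta^o).
\]
We have $\|\Psi_J^\top\Psi_J-I\|=O_P(\sqrt{|J|/n})$. From $\|r^o_\lambda\|\le\|Y\|=O_P(\sqrt n)$ we get $\|\theta^*-\theta^o\|=O_P(\sqrt n)$ and $|A^o|\lambda^2=O_P(n)$. Thus $\|e\|+\lambda\|e'\|=O_P(\sqrt{|J|})$, uniformly in $\lambda$. Let $e^{(i)}_j$ be the maximum of $|e_j|$ on $[2^i\lambda_0,2^{i+1}\lambda_0]$. Minkowski's inequality gives $\sup_{i\ge0}\|e^{(i)}\|=O_P(\sqrt{|J|})$.

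Put $M_j=\sup_{\lambda\ge\lambda_0}(|e_j(\lambda)|-\lambda+\lambda_0)\ge0$. As $\lambda$ decreases, $\theta^o_j$ increases only while $\theta^o_j=\theta_j^*+e_j-\lambda$. So $\theta^o_j(\lambda_0)\le(\theta_j^*-\lambda_0)_++M_j$. Also $c^o_j(\lambda_0)\ge-\lambda_0$ gives $\theta_j^o(\lambda_0)\le\theta_j^*+\lambda_0+M_j$. Together with the symmetric bounds,
\[
|\theta^o_j(\lambda_0)-\mathcal S(\theta_j^*;\lambda_0)|\le M_j .
\]
We have $M_j\le e_j^{(0)}$ unless $e_j^{(i)}>2^{i-1}\lambda_0$ for some $i\ge1$. There are $O_P(|J|/\lambda_0^2)$ such exceptional indices, and for them the left side is at most $2\lambda_0+e_j^{(0)}$. Therefore
\begin{equation}\label{eq:oracle}
\|\theta^o(\lambda_0)-\mathcal S(\theta^*;\lambda_0)\|=O_P(\sqrt{|J|}).
\end{equation}

\emph{Step 2: the other columns.} Let $j\notin J$. Given $(\Phi_J,\epsilon)$, the derivative $(c_j^o)'$ is a centered Gaussian variable of variance at most $C|J|/n$. Hence $2^{-i}\int_{\lambda_0}^{\lambda_0+2^{i+1}}|(c_j^o)'|$ has sub-Gaussian norm at most $C\sqrt{|J|/n}$. W.h.p.\ the restricted path is constant for $\lambda\ge n$. Take a union bound over $j$ and $0\le i\le\log_2n$, using $|J|\log p=o(n)$. It shows that w.h.p.\ $|c_j^o(\lambda_0+t)-c^o_j(\lambda_0)|\le t/4$ for all $j\notin J$ and $t\ge1$. Since $|c_j^o(\lambda_0)|=\lambda_0(1+a_j/\kappa^2)$, at $\lambda=\lambda_0+t$ we get
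\begin{equation}\label{eq:viol}
|c_j^o|-\lambda\le\nu_j(t)-t/2,\qquad\nu_j(t):=\bigl(2(a_j)_+/\kappa-t/4\bigr)_+ .
\end{equation}
By \eqref{eq:sums}, $\|\nu(t)\|\le C\sqrt n\,\kappa^{-6}t^{-5}$.

Suppose that $|A|\le m$ at all levels above $\lambda=\lambda_0+t$, where $t\ge1$. Each flow moves only its active coordinates, in the direction of their correlations. Therefore
\[
-\frac d{d\lambda}\,\tfrac12\|r_\lambda-r^o_\lambda\|^2\le\sum_{j\notin J}(|c_j^o|-\lambda)_+|\theta_j'| .
\]
Integrating with \eqref{eq:speed} and \eqref{eq:viol} gives $\|r_\lambda-r_\lambda^o\|^2\le Cn\kappa^{-6}t^{-4}$. Every $j\in A(\lambda)\setminus J$ satisfies $t/2\le|c_j-c_j^o|+\nu_j(t)$. Applying \eqref{eq:rip} to any set of at most $2m$ such indices, we obtain
\[
|A(\lambda)\setminus J|\le Cn(\kappa t)^{-6}<n/\kappa^3 .
\]
So $|A(\lambda)|\le m$. The set $A(\lambda)$ is empty for large $\lambda$, and it contains the active sets of all nearby levels. By continuation, these bounds hold for all $t\ge1$.

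Let $z=(\theta-\theta^o)(\lambda_0+1)$. Then $\|\Psi z\|\le C\sqrt n\kappa^{-3}$ and
\[
\|z_{J^c}\|_1\le\int_1^\infty2\sqrt m\,|A(\lambda_0+t)\setminus J|^{1/2}dt\le C\sqrt{mn}\,\kappa^{-3}.
\]
Split $z_{J^c}$ into blocks of $m$ entries in decreasing order of magnitude. The blocks after the first have norms summing to at most $\|z_{J^c}\|_1/\sqrt m$. So \eqref{eq:rip} gives $\|z\|\le C\sqrt n\kappa^{-3}$. Between the levels $\lambda_0+1$ and $\lambda_0$, both $\theta^o$ and $r^o$ move by $O(\sqrt{|J|})=o(\sqrt n/\kappa)$. With \eqref{eq:oracle}, this proves the lemma.
\end{proof}

\subsection{Properties of the Design}
Fix this $u_0$. Flip the signs of the columns outside $J$ so that $\ip{\Phi_j}{u_0}\ge0$. This changes neither the residuals nor the risk. Let $G$, with columns $g_j$, be the projection of $\Phi$ onto $u_0^\perp$. Given $(\Phi_J,\epsilon,a)$, the matrix $G_{J^c}$ is standard Gaussian. For $x\in u_0^\perp$ and $A\subseteq[p]$ define
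\[
\ell_j(x)=|\ip{\Phi_j}{\kappa u_0+x}|-\kappa^2,\qquad F(x)=\max_j\ell_j(x),\qquad H(A)=\sum_{j\in A\setminus J}(a_j)_- .
\]
Note that $\ell_j(0)=a_j$, and that $\ell_j(x)\ge a_j+\ip{g_j}x$ for $j\notin J$. Along a curve of length $L$ in $u_0^\perp$, Minkowski's inequality bounds the oscillations by
\begin{equation}\label{eq:osc}
\sum_{j\in A}(\operatorname{osc}\ell_j)^2\le L^2\|G_A\|^2 .
\end{equation}

\begin{lemma}\label{lem:design}
Fix $R,L,\delta>0$. The following hold w.h.p., and with overwhelming probability if $J=\emptyset$.
\begin{enumerate}
\item[(D1)] $N(u)\ge\kappa-C(1+\kappa\|u-u_0\|)^{3/2}/\kappa\ge\kappa/2$ for all unit vectors $u$.
\item[(D2)] $\sqrt n\|w\|\le C\bigl(\|Gw\|+\|w\|_1+(\|w\|_1\ip a{|w|}_-)^{1/2}\bigr)$ for all $w\in\R^p$.
\item[(D3)] For every curve from $0$ of length at most $R$, the set $A$ of indices with $\ell_j\ge-R$ somewhere on the curve has $H(A)\le C_Rn$ and $\|G_A\|\le C_R\sqrt n$.
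\item[(D4)] $\sigma_{\min}(G_A)\ge c_{L,\delta}\sqrt n$ whenever $H(A)\le Ln$ and $|A|\le(1-\delta)n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\|\Phi_J^\top u_0\|^2\le|J|\kappa^2=o(n)$, w.h.p.\ the singular values of $G_J$ lie in $[\sqrt n/2,2\sqrt n]$. Condition on such a pair $(\Phi_J,\epsilon)$. Let $G^0$ be the projection of $\Phi$ onto $V^\perp$, a space of dimension $d=n-o(n)$. Then
\begin{equation}\label{eq:tri}
\|G^0w_{J^c}\|\le\|Gw\|,\qquad\sqrt n\|w_J\|\le2\|Gw\|+2\|Gw_{J^c}\| .
\end{equation}

(D1). Let $f(u)\le N(u)$ be the mean of the $n$ largest values of $|\ip{\Phi_j}u|$ over $j\notin J$. This is a norm of $\Phi_{J^c}^\top u$ dominated by $n^{-1/2}\|\cdot\|$. Schechtman's inequality \cite[Section 11.1]{Ver} states that, for a norm dominated by $b\|\cdot\|$ and a standard Gaussian matrix, the centered process has increments of sub-Gaussian norm at most $Cb\|u-v\|$. Here $\E f$ is constant on the sphere. Dudley's tail bound therefore gives, with probability $1-2e^{-n(i+1)}$,
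\[
|f(u)-f(u_0)|\le C2^i\sqrt{i+1}/\kappa\qquad\text{for all unit $u$ with }\|u-u_0\|\le2^i/\kappa .
\]
Take a union bound over $i\ge0$. Finally, $f(u_0)\ge\kappa-1/\kappa$, because $n$ indices have $a_j\ge-1$.

(D2). Condition also on $a$ satisfying \eqref{eq:sums}. Put $\|w\|_*=\sum_{j\notin J}(1+\sqrt{(a_j)_-})|w_j|$ and
\[
T=\{w\in\R^{J^c}:\sqrt n\|w\|\le1,\ \|w\|_*\le c_0\}.
\]
Truncate the coordinates of a standard Gaussian vector $\xi$ at $t_j=t(1+\sqrt{(a_j)_-})$, with $t\ge2$. We have $\E(|\xi_j|-t_j)_+^2\le e^{-t^2/2-2(a_j)_-}$. So the Gaussian width satisfies $\mathrm w(T)\le tc_0+\sqrt3e^{-t^2/4}\le1/4$ for suitable absolute $t,c_0$. The Chevet--Gordon inequalities \cite{Gor,Ver} give
\[
\E\sup_{w\in T}\|Gw\|\le1+\mathrm w(T),\qquad
\E\inf_{w\in T,\ \sqrt n\|w\|=1}\|G^0w\|\ge\sqrt{(d-1)/n}-\mathrm w(T).
\]
By Gaussian concentration, with probability $1-2e^{-cn}$ the supremum is at most $2$ and the infimum is at least $1/2$. By homogeneity, every $w$ supported outside $J$ satisfies
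\[
\sqrt n\|w\|\le2\|G^0w\|+\|w\|_*/c_0,\qquad\|Gw\|\le2\sqrt n\|w\|+2\|w\|_*/c_0 .
\]
With \eqref{eq:tri}, we get $\sqrt n\|w\|\le C(\|Gw\|+\|w\|_*)$ for all $w\in\R^p$. Since $\|a_+\|^2\le3n$, Cauchy--Schwarz gives
\[
\|w\|_*\le\|w\|_1+\|w\|_1^{1/2}\bigl(\sqrt{3n}\|w\|+\ip a{|w|}_-\bigr)^{1/2}.
\]
Absorbing the term in $\|w\|$ proves (D2).

(D3). By \eqref{eq:sums}, $\sum_{A\subseteq J^c}e^{-2H(A)}\le e^{3n}$, and $|A|\le2H(A)+3n$ for $A\subseteq J^c$. Apply the bound $\PP(\|G_A\|>\sqrt n+\sqrt{|A|}+t)\le e^{-t^2/2}$ with $t^2=4H(A)+8n$. Outside an event of probability $e^{-n}$,
\begin{equation}\label{eq:op}
\|G_A\|^2\le C_1(n+H(A))\qquad\text{for all }A\subseteq[p].
\end{equation}
For the set in (D3), \eqref{eq:osc} gives $\sum_{j\in A}((a_j)_--R)_+^2\le C_1R^2(n+H(A))$. Choose $M$ such that $(t-R)_+^2\ge2C_1R^2t$ for $t\ge M$. At most $3e^{2M}n$ indices outside $J$ have $(a_j)_-<M$. So $H(A)\le3Me^{2M}n+(n+H(A))/2$, which proves (D3).

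(D4). At most $e^{(2L+3)n}$ sets $A\subseteq J^c$ qualify, and \eqref{eq:op} gives $\|G_A\|\le C_L\sqrt n$ for each. A $(t/C_L)$-net of the sphere in $\R^A$ shows that, for small $t$,
\[
\PP\bigl(\sigma_{\min}(G^0_A)\le t\sqrt n,\ \|G^0_A\|\le C_L\sqrt n\bigr)\le(3C_L/t)^{|A|}(Ct)^d\le(C_L')^nt^{\delta n/2}.
\]
Choose $t$ small enough for the union bound. Then include the columns in $J$ by \eqref{eq:tri}.
\end{proof}

\subsection{A Priori Bounds in Logarithmic Time}
After time $t_1$ we use the clock $s=\log(\|y\|/\|r\|)\in[0,\infty)$, and dots now denote $d/ds$. Let $u=r/\|r\|$ and $\varrho(s)=\kappa\|u(s)-u_0\|$. Let $w(s)$ be the velocity $d\beta/dt$, so that $\|w\|_1=1$. Then
\begin{equation}\label{eq:sphere}
\dot u=u-\frac{\Phi w}{N(u)},\qquad\|\Phi w\|^2=N(u)^2(1+\|\dot u\|^2),\qquad\frac d{ds}\log N(u)=-\|\dot u\|^2 .
\end{equation}
For an interval $I$ put $D(I)=\int_Ie^{-s}\frac{\kappa}{N(u)}w\,ds$. Thus
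\begin{equation}\label{eq:endpoint}
\bfl=\beta(t_1)+\frac{\|y\|}\kappa D([0,\infty)).
\end{equation}
When $\alpha=\ip u{u_0}>0$, define $x\in u_0^\perp$ by $u=\alpha(u_0+x/\kappa)$. For every $x'\in u_0^\perp$ we then have
\begin{equation}\label{eq:subgrad}
\sum_j|w_j|\ell_j(x')\ge\ip{\Phi w}{\kappa u_0+x'}-\kappa^2=F(x)+\ip{Gw}{x'-x}.
\end{equation}

\begin{lemma}\label{lem:apriori}
The following hold w.h.p. If $J=\emptyset$, then (a) holds with overwhelming probability.
\begin{enumerate}
\item[(a)] $\varrho(s)\le Ce^{s/2}$ and $\sqrt n\|D([s,\infty))\|\le Ce^{-s/2}$ for all $s\ge0$.
\item[(b)] Given $\omega>0$, every small enough fixed $s_0$ has $\sup_{[0,s_0]}\|x\|+\sqrt n\|D([0,s_0])\|\le\omega$.
\item[(c)] Fix $0<s_0<S$. On $[s_0,S]$, the quantities
\[
\kappa|N(u)-\kappa|,\quad\kappa\|\dot u\|,\quad\|x\|,\quad\|Gw\|,\quad\sqrt n\|w\|,\quad|F(x)|,\quad|\tfrac d{ds}F(x)|
\]
are bounded by a constant depending only on $s_0$ and $S$. Moreover $\dot x=x-Gw+O(\kappa^{-2})$.
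\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\omega\in(0,1]$. By the minimax theorem,
\[
\min_{\|x\|\le\omega}F(x)\le\max_{\|z\|_1\le1}\bigl\{\ip a{|z|}-\omega\|Gz\|\bigr\}.
\]
If $\ip a{|z|}\ge0$, then \eqref{eq:sums} and (D2) give
\[
\ip a{|z|}\le L+\sqrt{3e^{-L}n}\,\|z\|\le L+\omega(\|Gz\|+1)
\]
for $L=L(\omega)$ large. So the minimum is at most $C_\omega$. Normalizing $\kappa u_0+x$ at a minimizer gives a unit vector $v$ with $\kappa\|v-u_0\|\le\omega$ and $N(v)\le\kappa+C_\omega/\kappa$.

Put $\psi(s)=\kappa^2e^{-s}(1-\ip uv)=\frac12\kappa^2e^{-s}\|u-v\|^2$. By Lemma~\ref{lem:entry}, $\psi(0)\le\omega^2$ w.h.p., and always if $J=\emptyset$. By \eqref{eq:sphere} and (D1),
\begin{equation}\label{eq:lyap}
\dot\psi\le\kappa^2e^{-s}\Bigl(\frac{N(v)}{N(u)}-1\Bigr)\le C_\omega e^{-s}\bigl(1+(e^s\psi)^{3/4}\bigr)\le C_\omega e^{-s/4}(1+\psi).
\end{equation}
Hence $1+\psi(s)\le(1+\omega^2)\exp(C_\omega\min(s,4))$. Taking $\omega=1$ gives $\varrho(s)\le Ce^{s/2}$. For general $\omega$, it gives $\varrho\le4\omega$ on a fixed interval $[0,s_0]$.

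Now (D1) yields $\kappa/N(u)\le\min(2,1+Ce^{3s/4}/\kappa^2)$. For an interval $I$ with endpoints $s_1<s_2\le\infty$, we have $\Phi D(I)=\kappa(e^{-s_1}u(s_1)-e^{-s_2}u(s_2))$. Therefore
\[
\ip a{|D(I)|}\ge\kappa\ip{u_0}{\Phi D(I)}-\kappa^2\|D(I)\|_1\ge-\tfrac12e^{-s_1}\varrho(s_1)^2-C\int_Ie^{-s/4}ds\ge-C .
\]
By (D2),
\[
\sqrt n\|D(I)\|\le C\Bigl(e^{-s_1}\varrho(s_1)+e^{-s_2}\varrho(s_2)+\sqrt{e^{-s_1}-e^{-s_2}}\Bigr).
\]
This proves (a), and (b) after renaming $\omega$.

For (c), note that $N(u)$ is nonincreasing. Integrating the first inequality in \eqref{eq:lyap} with $\omega=1$ gives $-1\le\kappa^2(1-e^{-s})(N(v)/N(u(s))-1)$. With (D1), this shows that $N(u)=\kappa+O(1/\kappa)$ on $[s_0/2,S]$. By \eqref{eq:sphere}, $\|\dot u\|=O(1/\kappa)$ at some time in $[s_0/2,s_0]$. Since $\|\Phi w\|$ is nonincreasing, the same bound holds on all of $[s_0,S]$.

Consequently $1-\alpha$ and $\dot\alpha=\ip{\dot u}{u_0-u}$ are $O(\kappa^{-2})$. Projecting the equation for $\dot u$ onto $u_0^\perp$ gives $\|Gw\|=O(1)$ and the equation for $\dot x$. The bounds on $F$ follow from $\kappa^2+F(x)=\kappa N(u)/\alpha$. Finally, \eqref{eq:subgrad} at $x'=0$ gives $\ip a{|w|}\ge-C$, so (D2) bounds $\sqrt n\|w\|$.
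\end{proof}

\subsection{Counting Nearly Active Features}
For $s>0$, let $\hat s$ be the logarithmic time at which the level equals $\kappa e^{-s}$. Lemmas~\ref{lem:entry} and~\ref{lem:apriori} give $\hat s=s+o_P(1)$. Define
\[
\mathcal A_\eta(s)=\{j:\ell_j(x(\hat s))\ge F(x(\hat s))-\eta\}.
\]

\begin{lemma}\label{lem:count}
Fix $0<s_0<S$ and put $\delta=e^{-2S}/4$. For every $\varepsilon>0$ there is $\eta\in(0,1)$ such that, for each $s\in[s_0,S]$,
\[
\limsup_n\PP\bigl(|\mathcal A_\eta(s)|\ge(1-\delta)n\bigr)\le\varepsilon .
\]
\end{lemma}
\begin{proof}
Constants in this proof depend only on $s_0$ and $S$. Let $\epsilon'$ be an independent copy of $\epsilon$, and put $\epsilon_t=\epsilon\cos t+\epsilon'\sin t$. Let $r^{(t)}$ be the residual at level $\kappa e^{-s}$ for the response $\Phi\beta^*+\epsilon_t$. Define
\[
z_\nu=\kappa e^sn^{-1/2}r^{(\nu/\kappa)},\qquad\chi_\nu=\|z_\nu\|^2-\kappa^2 .
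\]
The process $(z_\nu,\chi_\nu)$ is stationary. By \eqref{eq:nonexp}, $\|z_\nu-z_0\|$ is at most $e^s|\nu|$ in $L^2$, and at most $(1+o_P(1))e^s|\nu|$. By Lemma~\ref{lem:apriori}, w.h.p.\ $N(z_0)=\kappa^2$, $|\chi_0|\le C_2$ and $\|z_0-\kappa u_0\|\le C$.

\emph{Step 1: a scale with a small second difference.} By \eqref{eq:sphere} and Lemma~\ref{lem:apriori}(c), w.h.p.\ the set $\{N\le\kappa^2\}$ has an outer normal $z_0-\xi$ at $z_0$, with $\|\xi\|\le C$. So $\ip{z_0}{z_\nu-z_0}\le C\|z_\nu-z_0\|$. The same holds with $z_0$ and $z_\nu$ exchanged. Hence $|\chi_\nu-\chi_0|\le C\nu$ w.h.p., for each fixed $\nu\in(0,1]$.

Let $Q_\nu=(z_\nu,\bar\chi_\nu)$, where $\bar\chi_\nu$ is $\chi_\nu$ clipped to $[-C_2,C_2]$. Then $\phi(\nu)=\nu^{-2}\E\|Q_\nu-Q_0\|^2\le C+o(1)$. Stationarity and the parallelogram law give
\[
\E\|Q_\nu+Q_{-\nu}-2Q_0\|^2=4\nu^2\bigl(\phi(\nu)-\phi(2\nu)\bigr).
\]
Fix a large integer $M$. By telescoping, the right side is at most $C\nu^2/M$ for some $\nu=2^{-i}$ with $M<i\le2M$. Fix this $\nu$, which takes finitely many values as $n$ varies. Set $e=z_\nu+z_{-\nu}-2z_0$ and $d=z_\nu-z_{-\nu}$. We have
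\[
2\ip{z_0}e=\chi_\nu+\chi_{-\nu}-2\chi_0-\|z_\nu-z_0\|^2-\|z_{-\nu}-z_0\|^2 .
\]
By Markov's inequality, with probability at least $1-CM^{-1/2}-o(1)$,
\begin{equation}\label{eq:second}
\|e\|+\kappa|\ip{u_0}e|\le C\nu M^{-1/4}.
\end{equation}

\emph{Step 2: the first difference is large.} Let $T_t$ be the Jacobian of $r^{(t)}$ with respect to $\epsilon_t$. Then $\|T_t\|\le1$, and $\epsilon'_t:=d\epsilon_t/dt$ is a standard Gaussian vector independent of $(\Phi,\epsilon_t)$. Stein's second-moment identity \cite{Ste,BZ} reads
\[
\E\bigl(\ip{\epsilon_t}{r^{(t)}}-\operatorname{tr}T_t\bigr)^2=\E\|r^{(t)}\|^2+\E\operatorname{tr}(T_t^2)=O(n).
\]
Hence, with errors $o(n)$ in $L^1$ uniformly for $|t|\le1/\kappa$,
\[
\ip{\epsilon'}{T_t\epsilon_t'}\approx\ip{\epsilon_t'}{T_t\epsilon_t'}\approx\operatorname{tr}T_t\approx\ip{\epsilon_t}{r^{(t)}}\approx ne^{-s}.
\]
The last step uses stationarity, Lemmas~\ref{lem:entry} and~\ref{lem:apriori}(a), and $\|r\|\le\|Y\|$ for uniform integrability. Integrating over $|t|\le\nu/\kappa$ gives
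\begin{equation}\label{eq:first}
\ip{\epsilon'}d=(2+o_P(1))\,\nu\sqrt n .
\end{equation}

\emph{Step 3: conclusion.} Take $\eta=2^{-2M}M^{-1/4}$. Suppose that $\mathcal A_\eta(s)$ contains a set $A$ of size $\lfloor(1-\delta)n\rfloor$, chosen as a function of $(\Phi,\epsilon)$. For $j\in A$ and a suitable sign, the slack $\kappa^2\pm\ip{\Phi_j}z$ is at most $2\eta$ at $z_0$. It is nonnegative at $z_\nu$ and $z_{-\nu}$, so the difference of these two slacks is at most their sum. Thus
\[
|\ip{\Phi_j}d|\le4\eta+|\ip{\Phi_j}e| .
\]
We have $\|\Phi_A^\top u_0\|\le2\kappa\sqrt n$ by \eqref{eq:sums}. By (D3) and (D4), $\|G_A\|\le C\sqrt n$ and $\sigma_{\min}(\Phi_A)\ge c\sqrt n$. Let $P$ project onto the span of $\Phi_A$. Then \eqref{eq:second} gives $\|Pd\|\le C\nu M^{-1/4}$. As $\epsilon'$ is independent of $P$,
\[
\frac{\ip{\epsilon'}d}{\sqrt n}\le(1+o_P(1))\bigl(\sqrt\delta\,\|d\|+\|Pd\|\bigr)\le\bigl(1+CM^{-1/4}+o_P(1)\bigr)\nu .
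\]
For large $M$ this contradicts \eqref{eq:first}. So such a set $A$ exists with probability at most $CM^{-1/2}+o(1)$.
\end{proof}

\section{The Scalar Recursion and a Smoothed Iteration}\label{app:rec}

In this appendix $S$ is fixed and $\tau$ is small in terms of $S$. We use the identity $\mu[\partial_a\psi]=\mu[\psi]$. It holds when $\psi$ is locally Lipschitz in $a$, $\psi$ and $\partial_a\psi$ grow polynomially, and $\psi=0$ for $a<-C(1+\|\gamma\|)$. Put $E_k=F_k-\frac12\|v_k\|^2$.

\begin{lemma}[Order preservation]\label{lem:order}
The recursion is well defined, and for $k\le K$ the following hold.
\begin{enumerate}
\item[(a)] $U_k$ is a nondecreasing piecewise linear function of $X_0,\dots,X_{k-1}$. It satisfies $0\le U_k\le\max_{l<k}(X_l)_+$ and $0\le\partial_aU_k<1$.
\item[(b)] $\mu[U_k^2]\le2\mu[U_k]\le2kh$, $\ \mu[W_k^2]\le2/\tau$, and $E_k\ge-\log(kh+\tau)$.
\item[(c)] $B_k=\sum_{l\le k}\pi_{kl}U_l$ for a probability vector with $\pi_{kk}=q^k$ and $\pi_{kl}=\mu[\partial_lB_k]$ for $l<k$. Moreover $\mu[B_k^2]\le2\mu[B_k]=2(1-q^k)$.
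\end{enumerate}
\end{lemma}
\begin{proof}
Assume (a) and the bound $\mu[U_l]\le lh$ up to index $k$. As $F_k$ increases, $\mu[W_k]$ decreases continuously and strictly from $\infty$ to $0$. So $F_k$ is well defined. Each map $a\mapsto X_l-U_l$ is strictly increasing, so the kinks are $\mu$-null and $R_{kl}$ is well defined.

Integration by parts gives $\mu[U_k^2]=2\mu[U_k\partial_aU_k]\le2\mu[U_k]$, and similarly $\mu[W_k^2]\le2/\tau$. Next,
\[
\mu\{X_k>0\}=e^{-E_k}=\mu[(X_k)_+]\le\mu[U_k+\tau W_k]\le kh+\tau .
\]
This proves (b) and shows that $hR_{kk}\le\tau(S+2)$. For $l<k$ we have $R_{kl}\le0$ by (a). Finally,
\[
\sum_{l\le k}R_{kl}=\mu[\partial_aW_k]=\mu[W_k]=1 .
\]
Therefore
\[
U_{k+1}=\sum_{l<k}(-hR_{kl})U_l+(1+h-hR_{kk}-\tau)U_k+\tau\max(U_k,X_k)
\]
is a convex combination with positive weight on $U_k$. This gives (a) at $k+1$, and $\mu[U_{k+1}]\le kh+h$.

For (c), multiply the equation for $U_{l+1}$ by $q^{l+1}$ and sum over $l<k$. This gives the stated representation. The weights add up to $q^k+\mu[\partial_aB_k]=1$. Differentiating the representation gives $\pi_{kl}=\sum_{m>l}\pi_{km}\mu[\partial_lU_m]$ for $l<k$. So the weights are nonnegative, by downward induction on $l$. Hence $0\le\partial_aB_k\le1$, and the last claim follows.
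\end{proof}

With the deterministic thresholds $F_k$, define the \emph{smoothed iteration} by $x_0=0$ and
\begin{equation}\label{eq:iter}
w_{k,j}=\frac{(a_j+\ip{g_j}{x_k}-F_k)_+}{\tau n}\,\mathbf 1\{j\notin J\},\qquad x_{k+1}=x_k+h(x_k-Gw_k).
\end{equation}

\begin{lemma}[Mean-field limit]\label{lem:se}
For fixed $\tau$, $S$ and $k,l\le K$, the following limits hold in probability:
\begin{gather*}
\ip{x_k}{x_l}\to\mu[U_kU_l],\qquad n\ip{w_k}{w_l}\to\mu[W_kW_l],\qquad\|w_k\|_1\to1,\qquad\ip a{w_k}\to\mu[aW_k],\\
\frac1n\sum_{j=1}^p(\ell_j(x_k)-F_k)_+^2\to\tau^2\mu[W_k^2]\le2\tau .
\end{gather*}
\end{lemma}
\begin{proof}
Condition on $(\Phi_J,\epsilon)$. Until the last paragraph we drop the columns in $J$. Constants may depend on $\tau$ and $S$.

\emph{Conditioning.} Choose orthonormal vectors $e_0,e_1,\dots$ and $f_0,f_1,\dots$ successively, with $x_k\in\operatorname{span}(e_0,\dots,e_k)$ and $w_k\in\operatorname{span}(f_0,\dots,f_k)$. Reveal $G^\top e_0,Gf_0,G^\top e_1,Gf_1,\dots$ in this order. Given the past, $G^\top e_k$ is standard Gaussian orthogonally to $f_0,\dots,f_{k-1}$. Likewise $Gf_k$ is standard Gaussian orthogonally to $e_0,\dots,e_k$. Fill in the missing directions with fresh Gaussian variables. We obtain standard Gaussian vectors $\gamma_k\in\R^{p'}$ and $\zeta_k\in u_0^\perp$, each independent of $a$ and of its past, such that
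\[
G^\top e_k=\gamma_k+\sum_{l<k}f_l\bigl(\ip{\zeta_l}{e_k}-\ip{\gamma_k}{f_l}\bigr),\qquad
Gf_k=\zeta_k+\sum_{l\le k}e_l\bigl(\ip{\gamma_l}{f_k}-\ip{\zeta_k}{e_l}\bigr).
\]
Put $\Gamma=\sum_{l\le K}\gamma_le_l^\top$ and $Z=\sum_{l\le K}\zeta_lf_l^\top$. The inner product of one of these Gaussian vectors with an earlier unit vector is standard normal. Hence
\begin{equation}\label{eq:split}
G^\top x_k=(\Gamma+Z^\top)x_k+O_P(\|x_k\|),\qquad Gw_k=(\Gamma^\top+Z)w_k+O_P(\|w_k\|).
\end{equation}
Also $Z^\top Z/n$ is within $o_P(1)$ of the projection onto the span of the $f_l$.

\emph{Law of large numbers.} Let $\gamma^j=(\gamma_{0,j},\dots,\gamma_{K,j})$. Suppose that $\psi$ has polynomial growth and vanishes for $a<-C(1+\|\gamma\|)$. By \eqref{eq:dens}, dominated convergence and Chebyshev's inequality,
\begin{equation}\label{eq:lln}
n^{-1}\sum_j\psi(a_j,\gamma^j)\to\mu[\psi].
\end{equation}
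We apply this to $U_k$, $W_k$ and their products with each other, with $a$ and with $\gamma$. These functions are locally Lipschitz in $v_0,\dots,v_k$, with Lipschitz constants of the same type as $\psi$. So \eqref{eq:lln} holds uniformly over bounded choices of these vectors.

Let $\hat v_k=(\ip{e_i}{x_k})_{i\le K}$, so that $(\Gamma x_k)_j=\ip{\gamma^j}{\hat v_k}$. Put $\hat X_k=a+\Gamma x_k-F_k\mathbf 1$. Let $\hat U_k,\hat W_k\in\R^{p'}$ be the functions $U_k,W_k$ applied coordinatewise to $\hat X_0,\dots,\hat X_k$.

\emph{Induction.} Assume that $nw_l=\hat W_l+o_P(\sqrt n)$ for $l<k$, and that
\begin{equation}\label{eq:ind}
x_l=-Z\hat U_l/n+o_P(1),\qquad\ip{x_l}{x_m}\to\mu[U_lU_m]\qquad(l,m\le k).
\end{equation}
This is trivial for $k=0$. The vector $\hat U_k$ is a fixed linear combination of the $\hat W_l$ with $l<k$, so it lies within $o_P(\sqrt n)$ of the span of the $f_l$. Thus $Z^\top x_k=-\hat U_k+o_P(\sqrt n)$, and \eqref{eq:split} gives
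\begin{equation}\label{eq:field}
a+G^\top x_k-F_k\mathbf 1=\hat X_k-\hat U_k+\xi,\qquad\|\xi\|=o_P(\sqrt n).
\end{equation}
Hence $nw_k=\hat W_k+o_P(\sqrt n)$.

On the union of the supports of $w_k$ and $\hat W_k$, w.h.p.\ $(a_j)_-\le C(1+\|\gamma^j\|)+|\xi_j|$, with $C\ge1$. So each such $j$ has $(a_j)_-\le2C(1+\|\gamma^j\|)$ or $1+|a_j|+\|\gamma^j\|\le3|\xi_j|$. By \eqref{eq:lln}, the sum of $(1+|a_j|+\|\gamma^j\|)^2$ over this union is $O_P(n)$. We may therefore replace $w_k$ by $\hat W_k/n$ in inner products with $\mathbf 1$, $a$ and each $\gamma_i$. Now \eqref{eq:lln} gives the three limits that involve $w_k$.

Gaussian integration by parts gives $\mu[\gamma W_k]=\sum_lR_{kl}v_l$ for any $v_0,\dots,v_k$ with the limiting Gram matrix. Both sides are continuous in these vectors. By compactness, the identity holds for $\hat v_0,\dots,\hat v_k$ up to $o_P(1)$. So $\Gamma^\top w_k=\sum_lR_{kl}x_l+o_P(1)$, and by \eqref{eq:split},
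\[
x_{k+1}=(1+h)x_k-h\sum_{l\le k}R_{kl}x_l-hZ\hat W_k/n+o_P(1)=-Z\hat U_{k+1}/n+o_P(1).
\]
Then $\ip{x_{k+1}}{x_l}=\ip{\hat U_{k+1}}{\hat U_l}/n+o_P(1)\to\mu[U_{k+1}U_l]$ for $l\le k+1$. This proves \eqref{eq:ind} at $k+1$.

\emph{The last limit.} For $j\notin J$ put $z_j=a_j+\ip{g_j}{x_k}$. Then $\ell_j(x_k)=\max(z_j,-2\kappa^2-z_j)$. The first branch contributes $\tau^2n\|w_k\|^2$. By \eqref{eq:field}, Lemma~\ref{lem:order}(a) and $a_j\ge-\kappa^2$,
\[
(-2\kappa^2-z_j-F_k)_+\le\bigl(C(1+\|\gamma^j\|)-\kappa^2\bigr)_++|\xi_j| .
\]
The squares add up to $O_P(pe^{-c\kappa^4})+o_P(n)=o_P(n)$. For $j\in J$ we have $\ell_j(x_k)\le|\ip{g_j}{x_k}|$. The conditional law of $x_k$ is rotation invariant on $u_0^\perp$, so these indices contribute $O_P(|J|/n)=o_P(1)$.
\end{proof}

\begin{lemma}[Energy]\label{lem:energy}
Let $d_k=\|v_{k+1}-v_k\|$. Then $\sum_{k<K}d_k^2\to0$ as $\tau\to0$. For $1\le k\le K$,
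\[
\mu[aB_k]\ge\sum_{l<k}\bigl(hq^{l+1}E_l-\tfrac12d_l^2\bigr),\qquad
E_k\le1+\frac3{1-q^k},\qquad
\sum_{k\le l<K}\frac{d_l^2}h\le\frac{C_S}{1-q^k}.
\]
\end{lemma}
\begin{proof}
We argue on \eqref{eq:iter} and pass to the limit by Lemma~\ref{lem:se}. Write $\Delta x=x_{k+1}-x_k$ and $\Delta w=w_{k+1}-w_k$. Since $(t_+-t'_+)^2\le(t_+-t'_+)(t-t')$ and $\ip{\mathbf 1}{\Delta w}=o_P(1)$,
\[
\tau n\|\Delta w\|^2\le\ip{G\Delta w}{\Delta x}+o_P(1).
\]
Lemma~\ref{lem:order}(b) and (D3) give $\|G\Delta w\|\le C_S\sqrt n\|\Delta w\|$ w.h.p., with $C_S$ independent of $\tau$. Together these imply $\ip{G\Delta w}{\Delta x}\le C_S\tau^{-1}\|\Delta x\|^2+o_P(1)$.

The convex function $(x,t)\mapsto t+\frac1{2\tau n}\sum_{j\notin J}(a_j+\ip{g_j}x-t)_+^2$ has gradient $(Gw_k,o_P(1))$ at $(x_k,F_k)$. So its increment from step $k$ to step $k+1$ is at most
\[
\ip{Gw_{k+1}}{\Delta x}+o_P(1)\le\ip{x_k}{\Delta x}-(h^{-1}-C_S\tau^{-1})\|\Delta x\|^2+o_P(1).
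\]
Put $\tilde E_k=E_k+\frac\tau2\mu[W_k^2]\in[E_k,E_k+1]$. Since $h=\tau^2$, for small $\tau$ we obtain
\begin{equation}\label{eq:descent}
\tilde E_{k+1}-\tilde E_k\le-d_k^2/(2h).
\end{equation}
We have $E_0=\log(1/\tau)$ and $E_K\ge-\log(S+2)$, so $\sum_kd_k^2\to0$.

Next, $\ip a{w_l}\ge F_l\|w_l\|_1-\ip{x_l}{Gw_l}$. Substituting $hGw_l=(1+h)x_l-x_{l+1}$ and taking limits gives
\[
h\mu[aW_l]\ge hE_l+\tfrac12\bigl(\|v_{l+1}\|^2-(1+h)\|v_l\|^2\bigr)-\tfrac12d_l^2 .
\]
Multiply by $q^{l+1}$ and sum over $l<k$. The middle terms telescope to $\frac12q^k\|v_k\|^2\ge0$, which proves the first inequality. Also $\mu[aB_k]\le(\mu[a_+^2]\mu[B_k^2])^{1/2}\le2$. Hence $\min_{l<k}E_l\le3/(1-q^k)$. By \eqref{eq:descent}, $\tilde E_k\le1+3/(1-q^k)$, and the other two inequalities follow.
\end{proof}

\section{Proof of the Limits in Theorems~\ref{thm:main} and~\ref{thm:signal}}\label{app:conv}

Fix $S$. We write $X=\oo$ if $\lim_{\tau\to0}\limsup_n\PP(|X|>\varepsilon)=0$ for every $\varepsilon>0$. Put $D_k=\sum_{l<k}hq^{l+1}w_l$. The main claim is
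\begin{equation}\label{eq:claim}
\sqrt n\,\|D([0,S])-D_K\|=\oo .
\end{equation}
On $[kh,(k+1)h)$ let $(\bar x,\bar w,\bar F)=(x_k,w_k,F_k)$. Let $\tilde x$ be the linear interpolation of the $x_k$, so that $\dot{\tilde x}=\bar x-G\bar w$. Fix $s_0\in(0,S)$. In Steps 1--3, constants depend only on $s_0$ and $S$. Lemmas~\ref{lem:se} and~\ref{lem:energy} give $\sup\|\bar x-\tilde x\|=\oo$ and, w.h.p.,
\begin{equation}\label{eq:H1}
\int_{s_0/2}^S\|\dot{\tilde x}\|^2ds\le C .
\end{equation}

\paragraph{Step 1: the residuals are close.}
On $[s_0,S]$, inequality \eqref{eq:subgrad}, Lemma~\ref{lem:apriori}(c) and the last limit in Lemma~\ref{lem:se} give, w.h.p.,
\begin{equation}\label{eq:vi}
\ip{Gw}{\bar x-x}\le\bar F-F(x)+C\sqrt\tau .
\end{equation}
On the support of $\bar w$ we have $a_j+\ip{g_j}{\bar x}\ge\bar F$, while $a_j+\ip{g_j}x\le F(x)$. So
\[
\ip{G\bar w}{x-\bar x}\le F(x)-\bar F+o_P(1).
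\]
Adding these two inequalities and using $\|\bar x-\tilde x\|\le h\|\dot{\tilde x}\|$, we get
\[
\frac d{ds}\|x-\tilde x\|^2\le4\|x-\tilde x\|^2+C\sqrt\tau+Ch(1+\|\dot{\tilde x}\|^2)+o_P(1).
\]
By Gr\"onwall's inequality and \eqref{eq:H1},
\[
\sup_{[s_0,S]}\|x-\tilde x\|^2\le e^{4S}\|x(s_0)-\tilde x(s_0)\|^2+\oo .
\]
On $[0,s_0]$ both paths are arbitrarily small when $s_0$ is small, by Lemmas~\ref{lem:apriori}(b) and~\ref{lem:order}(b). As $s_0$ is arbitrary,
\begin{equation}\label{eq:close}
\sup_{[0,S]}\|x-\tilde x\|=\oo .
\end{equation}
Then \eqref{eq:vi} gives $\bar F\ge F(x)-\oo$, uniformly on $[s_0,S]$. Integrating the equations for $e^{-s}x$ and $e^{-s}\tilde x$ gives, for each interval $I\subseteq[s_0,S]$,
\begin{equation}\label{eq:image}
\Bigl\|G\int_Ie^{-s}(w-\bar w)\,ds\Bigr\|=\oo .
\end{equation}

\paragraph{Step 2: the coefficients are close on most time blocks.}
Fix $\varepsilon>0$, and take $\delta,\eta$ from Lemma~\ref{lem:count}. Divide $[s_0,S]$ into blocks of a small fixed length $b$. Call a block $I$ with left endpoint $s$ \emph{good} if $|\mathcal A_\eta(s)|<(1-\delta)n$. Let $A'$ be the set of indices outside $\mathcal A_\eta(s)$ that lie in the support of $w$ or $\bar w$ at some time in $I$.

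The following statements hold with probability tending to one as $n\to\infty$ and then $\tau\to0$. By Lemma~\ref{lem:apriori}(c), \eqref{eq:H1} and \eqref{eq:close}, all values of $x$ and $\bar x$ on $I$ lie on one curve from $x(\hat s)$ of length at most $C\sqrt b$. For small $b$, both $F(x)$ and $\bar F$ exceed $F(x(\hat s))-\eta/2$ on $I$. So $\ell_j$ oscillates by at least $\eta/2$ on this curve for every $j\in A'$.

Prepend the segment from $0$ to $x(\hat s)$ and apply (D3). The set $A=\mathcal A_\eta(s)\cup A'$ then has $H(A)\le Cn$ and $\|G_A\|\le C\sqrt n$. By \eqref{eq:osc} on the short curve, $|A'|\le Cnb/\eta^2$. Choose $b$ so that this is at most $\delta n/2$. For a good block, $|A|\le(1-\delta/2)n$, and $A$ supports the integral in \eqref{eq:image}. By (D4),
\[
\mathbf 1\{I\text{ is good}\}\,\sqrt n\,\Bigl\|\int_Ie^{-s}(w-\bar w)\,ds\Bigr\|=\oo .
\]
The number of blocks depends on neither $n$ nor $\tau$.

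\paragraph{Step 3: the remaining times.}
We have $\ip a{\bar w}\ge\bar F\|\bar w\|_1-\|\bar x\|\|G\bar w\|$. So (D2) gives $\sqrt n\|\bar w\|\le C(1+\|\dot{\tilde x}\|)$. By \eqref{eq:H1} and Lemma~\ref{lem:apriori}(c), bad blocks of total length $L$ contribute at most $C\sqrt L$ to $\int\sqrt n\|w-\bar w\|\,ds$. Lemma~\ref{lem:count} gives $\limsup_n\E L\le\varepsilon S$. As $\varepsilon$ is arbitrary,
\[
\sqrt n\,\Bigl\|\int_{s_0}^Se^{-s}(w-\bar w)\,ds\Bigr\|=\oo .
\]
On $[s_0,S]$ we have $\kappa/N(u)=1+O(\kappa^{-2})$. Put $k_0=\lceil s_0/h\rceil$. Replacing $\int_{s_0}^Se^{-s}\bar w\,ds$ by $D_K-D_{k_0}$ changes the left side by at most $Ch\max_k\sqrt n\|w_k\|\le Ch/\sqrt\tau$. Finally, $\sqrt n\|D([0,s_0])\|$ and $\sqrt n\|D_{k_0}\|$ are arbitrarily small when $s_0$ is small, by Lemmas~\ref{lem:apriori}(b) and~\ref{lem:order}(c). This proves \eqref{eq:claim}.

\paragraph{Step 4: the constant and the risk.}
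By Lemma~\ref{lem:se}, $n\|D_K\|^2\to\mu[B_K^2]$ in probability. The variable $\sqrt n\|D([0,S])\|$ does not depend on $\tau$. So \eqref{eq:claim} shows that the numbers $\mu[B_K^2]^{1/2}$ are Cauchy as $\tau\to0$, and that $\sqrt n\|D([0,S])\|$ converges in probability to their limit. By Lemma~\ref{lem:apriori}(a), these limits are Cauchy as $S\to\infty$. Hence $c_*$ exists, and
\[
n\|D([0,\infty))\|^2\to2c_*\qquad\text{in probability.}
\]
Appendix~\ref{app:const} shows that $c_*>0$. By \eqref{eq:endpoint} and Lemma~\ref{lem:entry},
\[
\bfl-\beta^*=\bigl[\mathcal S(\beta^*;\lambda_0/\sqrt n)-\beta^*\bigr]+\frac{\sqrt n}\kappa D_K+\frac\xi\kappa ,
\]
where $\|\xi\|\to0$ in probability as $n\to\infty$, $\tau\to0$ and $S\to\infty$, in this order. The first term is supported on $J$ and has squared norm $\sum_j\min\{(\beta_j^*)^2,\lambda_0^2/n\}$. The second term is supported outside $J$. Since $\kappa^2\sim2\log(p/n)$ and $\lambda_0/\kappa\to1$, Theorem~\ref{thm:signal} follows.

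\paragraph{Step 5: convergence in $L^1$ under pure noise.}
Let $\Omega$ be the event in Lemma~\ref{lem:apriori}(a). On $\Omega$ we have $\kappa^2\|\bfl\|^2\le C\|Y\|^2/n$, which is uniformly integrable. On $\Omega^c$ we use $\|\bfl\|\le\|Y\|/N_{\min}$, where $N_{\min}=\min_{\|u\|=1}N(u)$.

Let $f$ be as in the proof of (D1). The function $\min_{\|u\|=1}f(u)$ of $\Phi$ is $n^{-1/2}$-Lipschitz, and its median is at least $\kappa-C\sqrt\kappa$. So $\PP(N_{\min}\le\kappa/2)\le e^{-cn\kappa^2}$. Also $N_{\min}^{-2}\le2n\operatorname{tr}\bigl[(\Phi_{[2n]}\Phi_{[2n]}^\top)^{-1}\bigr]$. This trace is a sum of $n$ inverse $\chi^2_{n+1}$ variables, so $\E N_{\min}^{-8}\le Cn^4$. Together these give $\E(\kappa/N_{\min})^4\le C$. Since $Y$ and $\Phi$ are independent,
\[
\E\bigl[\kappa^2\|\bfl\|^2\mathbf 1_{\Omega^c}\bigr]\le Cn\,\PP(\Omega^c)^{1/2}\to0 .
\]
Thus the convergence in Step 4 holds in $L^1$ when $\beta^*=0$. \qed

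\section{Proof That $1/3<c_*<1$}\label{app:const}

Here $o(1)$ refers to the limit $\tau\to0$ followed by $S\to\infty$. Write $B=B_K$, $\pi_l=\pi_{Kl}$ and $\bar v=\sum_l\pi_lv_l$. Then $\mu[B]=1-o(1)$ and $\|\bar v\|^2=\mu[B^2]=2c_*+o(1)$. Change variables to
\[
b=a+\ip\gamma{\bar v}-\tfrac12\|\bar v\|^2,\qquad\gamma'=\gamma-\bar v .
\]
In these variables $\mu$ is again $e^{-b}db\otimes\mathcal N(0,I)$, and
\begin{equation}\label{eq:newX}
X_l=b+\ip{\gamma'}{v_l-\bar v}-\tfrac12\|v_l-\bar v\|^2-E_l .
\end{equation}

\paragraph{Lower bound.}
Let $\gamma_{\mathrm E}=0.5772\ldots$ be Euler's constant. By Lemmas~\ref{lem:energy} and~\ref{lem:order}(b),
\[
\mu[aB]\ge-\int_0^\infty e^{-s}\log s\,ds-o(1)=\gamma_{\mathrm E}-o(1).
\]
Gaussian integration by parts gives $\mu[\gamma B]=\bar v-q^Kv_K$, and $q^K\|v_K\|=o(1)$. Hence $\mu[bB]\ge\gamma_{\mathrm E}+c_*-o(1)$. On the other hand, for every real $t$,
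\[
\mu[bB]\le t\mu[B]+\bigl(\mu[(b-t)_+^2]\,\mu[B^2]\bigr)^{1/2}=t+2\sqrt{c_*e^{-t}}+o(1).
\]
Taking $t=-\log3$ gives
\[
2\sqrt{3c_*}-c_*\ge\gamma_{\mathrm E}+\log3>1.675>5/3 .
\]
The function $2\sqrt{3c}-c$ is at most $5/3$ on $[0,1/3]$. So $c_*>1/3$.

\paragraph{Upper bound.}
Put $\Delta=2\mu[B]-\mu[B^2]\ge0$, so that $\Delta=2(1-c_*)+o(1)$. We show that $\Delta$ stays above a positive absolute constant. By Lemma~\ref{lem:order},
\[
\sum_l\pi_l\|v_l-\bar v\|^2=\sum_l\pi_l\mu[U_l^2]-\mu[B^2]\le\Delta .
\]
The derivatives $\partial_lB$ are nonnegative and add up to at most one. So \eqref{eq:newX} and Cauchy--Schwarz give $\|\nabla_{\gamma'}B\|^2\le\sum_{l<K}\partial_lB\,\|v_l-\bar v\|^2$. Since $\mu[\partial_lB]=\pi_l$, we obtain $\mu[\|\nabla_{\gamma'}B\|^2]\le\Delta$.

Let $m(b)=\E_{\gamma'}B$. This function is nonnegative, nondecreasing and $1$-Lipschitz. From $\mu[m]\le1$ we get $m(b)\le e^b$. The Gaussian Poincar\'e inequality gives $\mu[m^2]\ge\mu[B^2]-\Delta$. Integrating by parts,
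\[
\Delta\ge\mu[m]-\tfrac12\mu[m^2]=\int m(1-m')e^{-b}db\ge m(-2)\,e\int_{-2}^{-1}(1-m')\,db\ge m(-2).
\]
The last step uses $m(-1)\le e^{-1}$. With $\mathcal T=\{-3\le b\le-2\}$, it follows that
\begin{equation}\label{eq:strip}
\mu[B\mathbf 1_{\mathcal T}]\le e^3\Delta .
\end{equation}

Now take $k=\lfloor1/(8h)\rfloor$. By Lemma~\ref{lem:order}(c),
\[
B\ge B_k\ge q^kU_k\ge q^k\bigl((X_k)_+-\tau W_k\bigr),\qquad q^k\ge e^{-1/8}.
\]
Lemma~\ref{lem:order}(b) gives $\|v_k\|\le1/2$. By the lower bound on $c_*$, eventually $2/3\le\|\bar v\|^2\le2$. Thus $0.3\le\|v_k-\bar v\|\le2$. By Lemma~\ref{lem:energy}, $E_k$ is bounded above by an absolute constant. So \eqref{eq:newX} gives $X_k\ge\ip{\gamma'}{v_k-\bar v}-C$ on $\mathcal T$, with $C$ absolute. For a standard normal variable $\zeta$,
\[
\mu[(X_k)_+\mathbf 1_{\mathcal T}]\ge c_0:=\E(0.3\,\zeta-C)_+>0 .
\]
Together with \eqref{eq:strip} and $\mu[W_k]=1$, this gives $e^3\Delta\ge e^{-1/8}(c_0-\tau)$ for small $\tau$. In the limit, $2(1-c_*)\ge e^{-25/8}c_0>0$. This completes the proof of Theorem~\ref{thm:main}. \qed

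\end{document}
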